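# Learning DNF in Subquadratic Time and Decision Trees in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast DNF formulae can be learned under the uniform distribution with membership queries. We show that the dependence on the number $s$ of terms is at most $s^{2-c}$ for an absolute constant $c>0$. The best published bound we know of is $s^4$, and even listing the significant Fourier coefficients of the target can take $s^2$ steps. In two basic cases we obtain the optimal exponent: the dependence is $4^{w+o(w)}$ for formulae of width $w$, and $s^{1+\delta}$, for every $\delta>0$, for decision trees with $s$ leaves. The main combinatorial ingredient is a sharp bound on how thinly a dense set can be spread over short terms. It also shows that every width-$w$ DNF is approximated by $4^{w+o(w)}$ of its own terms, where the base 4 is best possible.

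**Keywords:** DNF, decision trees, membership queries, boosting, DNF compression

## 1. Introduction

### 1.1. The Cost of the Harmonic Sieve

Jackson's Harmonic Sieve (Jackson, 1997) learns an $s$-term DNF on $n$ variables to error $\epsilon$ under the uniform distribution, using membership queries. It runs in polynomial time, but the polynomial has high degree. Klivans and Servedio (2003) used the connection between boosting and hard-core sets to lower this degree, as one of the sequence of improvements shown in Table I.

All of these algorithms boost a weak learner which outputs a parity of advantage about $1/s$, and so they collect about $s^2$ parities. For Fourier approximation this number cannot be reduced. The function $(a,y)\mapsto y_a$, with $a\in\{0,1\}^{\log s}$ and $y\in\{0,1\}^s$, is both an $s$-term DNF and a decision tree with $2s$ leaves. Its $\pm1$ version has $s^2$ Fourier coefficients, each of magnitude $1/s$. Since its description has length only about $s$, it is natural to ask whether a quadratic cost is inherent in the learning problem. We show that it is not.

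**Table I.** Learning with membership queries under the uniform distribution. Here $K=\log(\log(2n)/\epsilon)$. The first two bounds are as corrected in (Klivans and Servedio, 2003).

| Reference | Class | Running time |
|---|---|---|
| Jackson (1997) | $s$-term DNF | about $ns^{10}/\epsilon^{12}$ |
| Bshouty et al. (1999) | $s$-term DNF | about $ns^{6}/\epsilon^{4}$ |
| Klivans and Servedio (2003) | $s$-term DNF | $\tilde O(ns^{6}/\epsilon^{2})$ |
| Feldman (2007) | $s$-term DNF | $\tilde O(ns^{4}/\epsilon)$ |
| Theorem 18 | $s$-term DNF | $n\,s^{2-c}\,2^{O(K^2)}$ |
| Theorem 11 | width-$w$ DNF | $n\,2^{(2+\delta)w}\,2^{O_\delta(K^2)}$ |
| Corollary 17 | $s$-leaf decision tree | $n\,s^{1+\delta}\,2^{O_\delta(K)}$ |

### 1.2. Our Results

Our bounds are the last three rows of Table I, where $\delta>0$ is any constant. All queries are nonadaptive. Each bound covers both the training time and the time to evaluate the hypothesis. The factors involving $K$ are $s^{o(1)}$ if, for example, $n\le\mathrm{poly}(s)$ and $\epsilon\ge 2^{-o(\sqrt{\log s})}$. The exponents in the last two rows are optimal even if only queries are counted.

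The result for $s$-term DNF combines two algorithms, each of which covers a family of terms while making few false positive predictions.

The first algorithm covers all terms of width at most $w$ in time about $4^w$, however many there are. Its analysis answers a question of hard-core type: can a set of density $\epsilon$ be covered by terms of width $k$, each of which contains very little of it? Theorem 6 shows that the set has relative density at least $2^{-k-O(\sqrt{k\log(1/\epsilon)})}$ in one of the terms. We need the exact leading constant in this exponent, since any larger constant would not give a subquadratic algorithm.

The second algorithm takes time about $2^w\,\mathrm{poly}(\Lambda)$, where $\Lambda$ is the expected number of the terms that a random input satisfies. It boosts weak hypotheses which are products of a term and a parity, and these make more progress per step than parities do.

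In an $s$-term DNF, the terms narrower than $(1-c)\log s$ are cheap for the first algorithm. The remaining terms have $\Lambda\le s^c$ and are cheap for the second.

### 1.3. Related Work

Both algorithms use the *Cartesian grid* of Gheorghiu (2027), which extends predictions from a product set to the whole cube one block of variables at a time. That paper also applies the grid repeatedly. It solves the harder agnostic problem, at cost $\mathrm{poly}(n,s)$ for constant $\epsilon$ with an unspecified exponent. Our contribution on the algorithmic side is to supply procedures for a single block whose numbers of queries have the optimal exponent.

Kushilevitz and Mansour (1993) learned decision trees in polynomial time. Bshouty and Haddad-Zaknoon (2019) exactly learn trees of depth $d$ with $\tilde O(4^d+2^d\log n)$ queries. For approximate learning, Corollary 17 gives exponent $(1+\delta)d$ in both queries and time.

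Lovett, Wu and Zhang (2020) showed that a width-$w$ DNF can be approximated to constant error by $2^{O(w)}$ terms. Corollary 7 determines the base. As in their work and in Razborov's proof of the switching lemma, we identify a term as the first one satisfied by a restriction. The disjoint events in our proof follow the probabilistic proof of the set-pair inequality of Bollobás (1965).

We also use term elimination (Valiant, 1984), the one-sided goal of reliable learning (Kalai et al., 2009), and boosting by clipped additive updates (Trevisan et al., 2009; Feldman, 2012).

### 1.4. Organization

Section 2 gives definitions and describes the grid. Section 3 proves the bound on thin terms. Sections 4 and 5 give the two covering algorithms, and Section 6 combines them.

## 2. Grid Overview

### 2.1. Definitions

Logarithms are to base 2 and $0<\epsilon\le1/2$. We write $\mu$ for the uniform measure, $E$ for an average over uniform inputs, and $\mathbf E$ for an average over other random choices. A term $T$ is identified with the subcube that it accepts. It has variable set $\mathrm{var}(T)$ and width $|T|$. It is an *implicant* of $f$ if $f=1$ on $T$. We write $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$ and $\hat g(S)=E[g\chi_S]$.

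**Definition 1.** A randomized algorithm has *cost* $N$ if it makes nonadaptive membership queries, runs in time $O(N)$, and outputs a deterministic program $h$ which makes no queries and runs in time $O(N)$. It *learns $f$ to error $\epsilon$* if $\mathbf E\,\mu(h\ne f)\le\epsilon$.

To obtain error $\epsilon$ with probability $1-\beta$, take the majority of $O(\log(1/\beta))$ independent runs with parameter $\epsilon/40$. With this probability three quarters of the runs have error at most $\epsilon/4$, and then the majority has error at most $\epsilon$.

**Definition 2.** Let $\mathcal T$ be an unknown family of implicants of $f:\{0,1\}^n\to\{0,1\}$. An algorithm with access to $f$ *covers $\mathcal T$ with loss $\epsilon$* if its output satisfies
$$\mathbf E\Big[\mu(h=1,\ f=0)+\mu\big(\{h=0\}\cap\textstyle\bigcup\mathcal T\big)\Big]\le\epsilon .$$

This definition makes no other assumption on $f$. We can therefore treat different parts of a formula separately.

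### 2.2. Structure of Grid Algorithms

Partition the variables into blocks $B_1,\dots,B_b$. A *line in direction $j$* is a subcube obtained by fixing all variables outside $B_j$.

**Definition 3.** A *$(\kappa,t)$ line procedure* on a block $B$ uses its random string to choose $\kappa$ points of $\{0,1\}^B$. From this string and the values of a function $g$ at these points, it defines a function $v:\{0,1\}^B\to[0,1]$. Choosing the points and computing any one value of $v$ take time at most $t$. We always take $t\ge n$.

Take one line procedure for each block, with independent random strings. Given a function $G_0$ on $\{0,1\}^n$, define $G_j$ by applying the $j$-th procedure to every line of $G_{j-1}$ in direction $j$. The same random string is used on all of these lines. We call $G_b$ the *grid reconstruction* of $G_0$. Since $G_{j-1}$ is independent of the $j$-th string, any guarantee that the procedure gives for a fixed input applies to each of its lines.

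Let $Q_j$ be the list of points chosen in block $j$.

**Lemma 4.** Suppose that all the procedures are $(\kappa,t)$ line procedures. Given the values of $G_0$ on $Q_1\times\dots\times Q_b$, one can compute $G_b$ on any product $Z_1\times\dots\times Z_b$ with all $|Z_j|\le\kappa$ in total time $O(b\kappa^bt)$.

**Proof:** The table of $G_j$ on $Z_1\times\dots\times Z_j\times Q_{j+1}\times\dots\times Q_b$ has at most $\kappa^b$ entries. Each entry is computed in time $t$ from $\kappa$ entries of the corresponding table of $G_{j-1}$. □

Thus the number of queries on a line is raised to the power $b$, while the time on a line is paid only once.

## 3. Dense Sets and Thin Terms

### 3.1. An Isoperimetric Inequality

A *$p$-random subcube* is obtained by leaving each variable free independently with probability $p$, and fixing the others to uniform bits.

**Lemma 5.** Let $0<p<1$ and $\lambda=\log(1+p)$. A $p$-random subcube meets a set $A\subseteq\{0,1\}^m$ with probability at least $\mu(A)^{1-\lambda}$.

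**Proof:** Put $\sigma=1-\lambda$, so that $2^{-\sigma}=(1+p)/2$. We use induction on $m$, the case $m=0$ being trivial. Let $a_0\ge a_1$ be the densities of the two slices of $A$ along the last variable. If this variable is free, it suffices for the rest of the subcube to meet the larger slice. The probability is therefore at least
$$p\,a_0^\sigma+\frac{1-p}{2}(a_0^\sigma+a_1^\sigma)=2^{-\sigma}\big(a_0^\sigma+(2^\sigma-1)a_1^\sigma\big).$$
By concavity $(a_0+a_1)^\sigma-a_0^\sigma\le(2a_1)^\sigma-a_1^\sigma$. Hence the right side is at least $((a_0+a_1)/2)^\sigma$. □

### 3.2. A Sharp Bound

**Theorem 6.** Let $1\le L\le k$ and $\alpha=2^{-k-4\sqrt{kL}}$. Say that a term $T$ is *thin* for a set $A$ if $|T|\le k$ and $\mu(A\mid T)\le\alpha$. Then the points of $A$ which lie in some thin term have measure at most $2^{-L}$.

**Proof:** List the thin terms as $T_1,T_2,\dots$. Let $A_i$ be the set of points of $A$ whose first term in this list is $T_i$. Let $R$ be a $p$-random subcube, and let $\mathcal E_i$ be the event that $R\subseteq T_i$ and $R$ meets $A_i$.

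These events are disjoint. Indeed, if $i<j$ then $T_i$ contains no point of $A_j$, so a subcube of $T_i$ cannot meet $A_j$.

We have $R\subseteq T_i$ with probability $(1-p)^{|T_i|}\mu(T_i)$. Conditioned on this, $R$ is a $p$-random subcube of $T_i$. Lemma 5 and the bound $\mu(A_i\mid T_i)\le\alpha$ give
$$\Pr[\mathcal E_i]\ge(1-p)^k\mu(T_i)\,\mu(A_i\mid T_i)^{1-\lambda}\ge(1-p)^k\alpha^{-\lambda}\mu(A_i).$$
Summing over $i$, we get $\sum_i\mu(A_i)\le\alpha^\lambda(1-p)^{-k}$. The natural logarithm of this bound is
$$-4\sqrt{kL}\,\ln(1+p)-k\ln(1-p^2).$$
Take $p=\frac12\sqrt{L/k}\le\frac12$. Then $\ln(1+p)\ge\frac45p$ and $-\ln(1-p^2)\le\frac43p^2$. The logarithm is at most $-\frac85L+\frac13L\le-L$. □

The leading constant is optimal. The middle layer of $\{0,1\}^{2k}$ has measure at least $1/(2\sqrt k)$. Each of its points lies in the term formed by its $k$ ones, and the layer has density exactly $2^{-k}$ in that term.

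**Corollary 7.** Let $1\le L\le w$. Every DNF of width $w$ agrees, outside a set of measure at most $2^{-L}$, with the disjunction of at most $4^w2^{4\sqrt{wL}}$ of its terms.

**Proof:** Choose terms greedily, and let $A$ be the set of positive inputs not yet covered. While $\mu(A)>2^{-L}$, Theorem 6 with $k=w$ shows that some term of the formula is not thin for $A$. This term covers new measure at least $2^{-w}\alpha$. □

The base 4 is needed at error $1/(4\sqrt w)$. In the disjunction of all positive terms of width $w$ on $2w$ variables, each term covers only one point of the middle layer.

## 4. Covering Narrow Terms

The first line procedure accepts every short term in which it sees very few negative examples. Theorem 6 bounds the resulting false positives. To avoid trying all $n^k$ terms, we first find a small set of variables.

Throughout Sections 4.1 and 4.2, $g$ is a Boolean function on at most $n$ variables and $A=g^{-1}(0)$. We fix an integer $k$, values $L$ and $\alpha$ as in Theorem 6, and a failure probability $\beta$. We put
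$$\tau=\frac{\alpha2^{-k}}{64k^3},\qquad \ell=C_0\big\lceil k\log(2n)+\log(1/\beta)\big\rceil,$$
where $C_0$ is a sufficiently large absolute integer.

### 4.1. Finding the Variables

For a subcube $R$ and a variable $i$ which is free in $R$, let
$$a(R)=\mu(A\mid R),\qquad a_i(R)=E[1_A\chi_{\{i\}}\mid R],\qquad J_i(R)=\frac{a_i(R)^2}{a(R)}.$$
Set $J_i(R)=0$ if $i$ is fixed or $a(R)=0$. We have $J_i(R)\le a(R)$, and Bessel's inequality gives $\sum_i a_i(R)^2\le a(R)$. Let $J_i=\mathbf E\,J_i(R)$, where $R$ is a $1/(2k)$-random subcube.

**Lemma 8.** Let $V$ contain every variable with $J_i\ge\tau$. Let $T$ be a term with $|T|\le k$ and $\mu(A\mid T)\le\alpha/16$, and let $T_V$ be obtained by deleting its literals outside $V$. Then $\mu(A\mid T_V)\le\alpha/4$.

**Proof:** Consider deleting one variable $i\notin V$ from a term $U$ of width at most $k$, to obtain $U'$. Put $x=\mu(A\mid U')$ and $y=\mu(A\mid U)$.

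The event that $i$ is free and $R\subseteq U'$ has probability at least $2^{-k}/(4k)$. Conditioned on it, $a(R)$ has mean $x$ and $a_i(R)$ has mean $\pm(x-y)$. If $x>0$, the Cauchy–Schwarz inequality shows that $J_i(R)$ has conditional mean at least
$$(x-y)^2/x\ge(\sqrt x-\sqrt y)^2 .$$
Hence $\sqrt x\le\sqrt y+\sqrt{4k2^k\tau}=\sqrt y+\sqrt\alpha/(4k)$, and this also holds if $x=0$. After at most $k$ deletions the square root of the density is at most $\sqrt\alpha/4+\sqrt\alpha/4$. □

**Lemma 9.** With $N=O(k^2\ell^2/\tau)$ nonadaptive queries and time $n\cdot\mathrm{poly}(N)$, one can find a set $V$ of at most $N$ variables which, with probability $1-\beta/2$, contains every $i$ with $J_i\ge\tau$.

**Proof:** Let $m$ range over the powers of two in $[1,4/\tau]$. There are $u=O(k)$ of them. For each $m$, draw $\lceil4u\ell/(m\tau)\rceil$ independent $1/(2k)$-random subcubes. In each of these, estimate all the $a_i(R)$ from the same $\ell m$ uniform points. Put into $V$ the $4m$ free variables whose estimates are largest in absolute value, or all free variables if there are fewer. The bounds on queries, time and $|V|$ are immediate.

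Suppose that $J_i\ge\tau$. For every $R$,
$$J_i(R)\le\frac\tau2+\sum_m\frac2m\,1[J_i(R)\ge1/m].$$
So for some $m$ we have $\Pr[J_i(R)\ge1/m]\ge m\tau/(4u)$. Except with probability $e^{-\ell}$, one of the subcubes drawn for this $m$ satisfies $J_i(R)\ge1/m$.

Fix the first such $R$ and put $\Delta=\sqrt{a(R)/m}$. Then $|a_i(R)|\ge\Delta$. Also $\Delta\le a(R)$, because $a(R)\ge J_i(R)\ge1/m$. Each sampled quantity is bounded by 1 and has variance at most $a(R)$. By Bernstein's inequality, all the estimates are within $\Delta/4$ except with probability $2ne^{-\Omega(\ell)}$.

In that case any variable $j$ whose estimate is at least that of $i$ in absolute value has $|a_j(R)|\ge\Delta/2$. There are at most $4a(R)/\Delta^2=4m$ such variables, so $i\in V$. A union bound over $i$ finishes the proof. □

### 4.2. Elimination on a Line

**Lemma 10.** There is a $(\kappa,t)$ line procedure for Boolean functions, with
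$$\kappa=4^k2^{4\sqrt{kL}}\,\ell^{O(1)},\qquad t=n\kappa^{O(k)},$$
whose output $v$ is Boolean and, with probability $1-\beta$, has the following properties:

1. $v=1$ on every term $T$ with $|T|\le k$ and $\mu(A\mid T)\le\alpha/16$.
2. $\mu(v=1,\ g=0)\le2^{-L}$.

**Proof:** Find $V$ by Lemma 9, and query $N'=\lceil\ell2^k/\alpha\rceil$ further uniform points. Accept a term $U$ of width at most $k$ on the variables $V$ if at most $\alpha\mu(U)N'/2$ of these points lie in $A\cap U$. Let $v$ be the disjunction of the accepted terms. There are at most $(2|V|+1)^k$ terms to try, which gives the time bound.

Since $\alpha\mu(U)N'\ge\ell$, we can apply Chernoff bounds to all of the at most $(2n+1)^k$ possible terms. With probability $1-\beta/2$, every tested term in which $A$ has density at most $\alpha/4$ is accepted, and every accepted term is thin for $A$. Property 1 now follows from Lemma 8, and Property 2 from Theorem 6. □

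### 4.3. An Optimal Algorithm for Bounded Width

**Theorem 11.** Let $w\ge1$ and $L=\lceil\log(4w\log(2n)/\epsilon)\rceil$. The family of all implicants of width at most $w$ of any Boolean function can be covered with loss $\epsilon$ at cost
$$n\cdot4^w\cdot2^{O(w^{4/5}L^{2/5}+L^2)}.$$
For every constant $\delta>0$ this is at most $n\,2^{(2+\delta)w}\,2^{O_\delta(K^2)}$. In particular, width-$w$ DNF can be learned to error $\epsilon$ at this cost.

**Proof:** We may assume that $L\le\sqrt w$. Otherwise we increase $w$ to $16L^2$, which increases $L$ by at most a factor of 4. Put
$$k_0=w^{2/5}L^{1/5},\qquad b=\lceil w/k_0\rceil,\qquad k=\big\lceil k_0+3\sqrt{k_0L}\,\big\rceil .$$
Then $L\le k_0\le\sqrt w$. With $\alpha$ as in Theorem 6, set
$$\beta=2^{-L}(2n+1)^{-w}(\alpha/16)^b .$$
Assign each variable independently to one of $b$ uniformly chosen blocks. Output the grid reconstruction $G_b$ of $G_0=f$, using Lemma 10 in each block.

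*False positives.* If $f(x)=0$ and $G_b(x)=1$, then $G_{j-1}(x)=0$ and $G_j(x)=1$ for some $j$. By Property 2, applied to each line, these inputs have expected measure at most $b(2^{-L}+\beta)$.

*False negatives.* Call a term *even* if it has at most $k$ variables in every block. By Bernstein's inequality, a fixed term of width at most $w$ fails to be even with probability at most $b2^{-L}$. So the inputs that lie in an implicant of width at most $w$, but in no even one, have expected measure at most $b2^{-L}$.

Now fix the partition and an even implicant $T$. Let $e_j=\mathbf E\,\mu(G_j=0\mid T)$, so that $e_0=0$. Consider the line in direction $j$ through a uniform point of $T$. It meets $T$ in a term of width at most $k$. By Markov's inequality, the zeros of $G_{j-1}$ have density greater than $\alpha/16$ in this term with probability at most $16e_{j-1}/\alpha$. Property 1 then gives
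$$e_j\le\beta+16e_{j-1}/\alpha .$$
Thus $e_b\le\beta(16/\alpha)^b=2^{-L}(2n+1)^{-w}$. There are at most $(2n+1)^w$ terms, so the expected measure missed in all the even implicants is at most $2^{-L}$. The total loss is at most $4b2^{-L}\le\epsilon$.

*Cost.* We have $\ell=O(w\log(2n))$, so $\log\ell=O(L)$ and $\log\kappa=2k_0+O(\sqrt{k_0L})$. Hence
$$b\log\kappa=2w+O\big(k_0+w\sqrt{L/k_0}\,\big),\qquad t=n\,2^{O(k_0^2)}.$$
Both $w\sqrt{L/k_0}$ and $k_0^2$ equal $w^{4/5}L^{2/5}$, so Lemma 4 gives the first bound. The second follows from $L\le K+\log w+3$ and the inequality $w^{4/5}L^{2/5}\le\eta w+\eta^{-4}L^2$, which holds for every $\eta>0$. □

**Remark 1.** The base 4 is optimal for any learner. On $2(w-1)$ variables, let $f$ be 0 below the middle layer, 1 above it, and uniformly random on it. Every such $f$ has width at most $w$. A learner which queries at most half of the layer has expected error at least $1/(8\sqrt w)$. So for $n=2w$ and $\epsilon=1/(10\sqrt w)$, the query complexity and the time complexity of learning width-$w$ DNF are both $4^{w\pm o(w)}$.

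## 5. Covering Terms with Small Overlap

The second line procedure preserves the average of its input on short terms, up to an additive error $\gamma$. It uses only about $2^k\,\mathrm{poly}(1/\gamma)$ queries.

### 5.1. Listing Short Parities

We need a form of the algorithm of Goldreich and Levin (1989) whose number of queries is polylogarithmic in $n$. Such forms appear in (Bshouty et al., 1999; Feldman, 2007). We include a proof of the statement that we use.

**Lemma 12.** Let $g:\{0,1\}^m\to[0,1]$ with $m\le n$, let $d\ge1$, and let $0<\theta\le1/2$. With $N=(d\log(2n)/\theta)^{O(1)}$ nonadaptive queries and time $nN$, one can output a list of at most $N$ sets. Each fixed $S$ with $|S|\le d$ and $|\hat g(S)|\ge\theta$ is in the list with probability at least $1/4$.

**Proof:** Hash the variables $1,\dots,m$ at random into $d^2$ buckets. With probability at least $1/2$, no two elements of $S$ collide. For each bucket and each bit position, form the indicator vector of the variables in that bucket whose index has a 1 in that position. Call these vectors $z_1,\dots,z_D$, and let $z_0=0$. If there is no collision, the values $\chi_S(z_i)$ spell out the elements of $S$.

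Choose the least $u$ with $2^u-1\ge4(D+1)/\theta^2$, and draw uniform vectors $x_1,\dots,x_u$. For each guess $\sigma\in\{\pm1\}^u$ and each $i$, compute the average over nonempty $J\subseteq[u]$ of
$$g\Big(z_i\oplus\bigoplus_{j\in J}x_j\Big)\prod_{j\in J}\sigma_j .$$
For the guess $\sigma_j=\chi_S(x_j)$, these summands are pairwise independent with mean $\hat g(S)\chi_S(z_i)$. By Chebyshev's inequality, all $D+1$ averages have the correct sign with probability at least $3/4$. Comparing the sign for $z_i$ with the sign for $z_0$ then gives $\chi_S(z_i)$. We list the set decoded from each guess. □

### 5.2. A Better Weak Hypothesis

Fix a constant $0<\eta<1$. Let $r=\lceil1/\eta\rceil$, and let $q\ge2$ be an integer such that the binary entropy of $1/q$ is at most $\eta$. Suppose that the block is divided into *parts* $D_1,\dots,D_r$. Let $d\ge1$ be an integer and $k=rd$. A term is *balanced* if it has at most $d$ variables in each part.

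Given $0<\gamma\le1/2$, let $\gamma'$ be the largest power of two not exceeding $\gamma2^{-r-\eta k}$, and put $\theta=\gamma'2^{-d-3}$.

**Definition 13.** A *feature* is a pair $(U,P)$, where $U$ is a term, $P$ is a set of variables disjoint from $\mathrm{var}(U)$, and $|U|+|P|\le k$. Its *score* on a function $e$ is $E[e\chi_P\mid U]$.

A set $S\subseteq D_j$ with $|S|\le d$ is *visible* for $g$ if
$$\Pr_y\big[\,|\widehat{g_y}(S)|\ge\theta\,\big]\ge\theta2^{-k}.$$
Here $y$ is a uniform assignment to the variables outside $D_j$, and $g_y$ is the resulting restriction of $g$.

A feature is *generated* by a list of sets if $\mathrm{var}(U)$ is a union of at most $rq$ of the sets, and $P$ is obtained by removing $\mathrm{var}(U)$ from a union of at most $r$ of the sets.

**Lemma 14.** Let $g$ and $v$ take values in $[0,1]$, and suppose that $|E[g-v\mid T]|\ge\gamma$ for a balanced term $T$. Then the sets which are visible for $g$ or for $v$ generate a feature whose score on $g-v$ has magnitude at least $\gamma'$.

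**Proof:** We start with the feature $(T,\emptyset)$ and modify it in one part at a time. It will use only variables of $T$. After $j$ parts its score will have magnitude at least $\gamma_j=\gamma2^{-j(1+\eta d)}$. This suffices because $\gamma_r\ge\gamma'$.

Let $(U,P)$ be the feature before part $j$ is treated, and let $T_j$ consist of the literals of $T$ in $D_j$. For $x\in\{0,1\}^{D_j}$ define
$$F(x)=E_y\big[(g-v)(x,y)\chi_P(y)\ \big|\ y\text{ satisfies the literals of }U\text{ outside }D_j\big].$$
Then $|E[F\mid T_j]|\ge\gamma_{j-1}$. Call $S\subseteq\mathrm{var}(T_j)$ *heavy* if $|\hat F(S)|\ge\gamma_{j-1}2^{-d-1}$.

Every heavy set is visible for $g$ or for $v$. Indeed $|\hat F(S)|\ge4\theta$, so one of $|\widehat{g_y}(S)|$ and $|\widehat{v_y}(S)|$ has conditional mean at least $2\theta$. This quantity is at most 1, so it is at least $\theta$ with conditional probability at least $\theta$. The conditioning event has probability at least $2^{-k}$.

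Start with $W=\emptyset$. As long as some heavy set has more than $d/q$ elements outside $W$, add that set to $W$. This stops after at most $q$ additions. Let $T_W$ consist of the literals of $T_j$ on $W$, and let $z$ be any point of $T_j$. Grouping the Fourier expansion of $F$ according to $P'=S\setminus W$ gives
$$E[F\mid T_j]=\sum_{S\subseteq\mathrm{var}(T_j)}\hat F(S)\chi_S(z)=\sum_{P'\subseteq\mathrm{var}(T_j)\setminus W}\chi_{P'}(z)\,E[F\chi_{P'}\mid T_W].$$

The groups containing no heavy set contribute at most $\gamma_{j-1}/2$ in total. Every other group has $|P'|\le d/q$, so there are at most $\sum_{i\le d/q}\binom di\le2^{\eta d}$ of them. Hence for some heavy $S$, the set $P'=S\setminus W$ satisfies $|E[F\chi_{P'}\mid T_W]|\ge\gamma_j$.

Replace $T_j$ by $T_W$ in $U$, and add $P'$ to $P$. The new score is $E[F\chi_{P'}\mid T_W]$, as required. We have used at most $q$ visible sets for $W$ and one for $P'$. □

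### 5.3. Boosting on a Line

**Lemma 15.** There are absolute constants $C_1,C_2$ and a $(\kappa,t)$ line procedure with
$$\kappa=\Big\lceil2^{(1+C_1\eta)k}\big(2^rk\log(2n)/\gamma\big)^{C_1}\Big\rceil,\qquad t=n\kappa^{C_2rq},$$
which has the following property. For every $g$ with values in $[0,1]$, with probability $1-\gamma$ its output satisfies $|E[g-v\mid T]|\le\gamma$ for all balanced terms $T$.

**Proof:** Let $\ell=C_0\lceil k\log(2n)+\log(1/\gamma')\rceil$ for a large absolute constant $C_0$. We use two subroutines.

*Listing.* For each part, draw $\lceil4\ell2^k/\theta\rceil$ assignments $y$ to the other variables, and apply Lemma 12 to each restriction. A given visible set is missed by all the lists with probability at most $e^{-\ell}$.

*Scoring.* Draw $\ell2^k/\gamma'^2$ uniform points. Estimate the score of $(U,P)$ on $g$ by the empirical mean of $g\chi_P1_U/\mu(U)$. This variable has magnitude and variance at most $2^k$. By Bernstein's inequality, the estimate is within $\gamma'/8$ except with probability $2e^{-\Omega(\ell)}$. There are at most $(3n+1)^k$ features, so we may require this for all of them at once.

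Run both subroutines once on $g$. These are the only queries, and they are nonadaptive. Since $d\le\eta k$, we have $1/\theta\le2^{r+4+2\eta k}/\gamma$. The number of queries and the length of the list are therefore at most $\kappa$, if $C_1$ is large enough.

Now set $v=0$ and repeat the following step at most $2^{k+2}/\gamma'^2+1$ times. Run both subroutines on the known function $v$, with fresh random bits. Search the features generated by the lists for $g$ and $v$ for one whose estimated score on $g-v$ has magnitude at least $3\gamma'/4$. If there is none, stop. Otherwise let $\sigma$ be the sign of the estimate, and set
$$v\leftarrow\mathrm{clip}_{[0,1]}\big(v+\sigma(\gamma'/2)\chi_P1_U\big).$$

By the choice of $\ell$, all runs of the subroutines succeed with probability at least $1-\gamma$. Assume that they do. The true score of a chosen feature then has sign $\sigma$ and magnitude at least $\gamma'/2$. Clipping does not increase $|g-v|$, so each update reduces $E[(g-v)^2]$ by at least
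$$\mu(U)\gamma'^2/4\ge2^{-k-2}\gamma'^2 .$$
The procedure therefore stops within the allowed number of steps. When it does, no generated feature has a true score of magnitude $\gamma'$ or more. Lemma 14 gives the stated guarantee.

There are at most $\kappa$ steps, and each examines at most $2^k(2\kappa+1)^{r(q+1)}$ features. The function $v$ is evaluated by replaying its updates. This gives the time bound. □

### 5.4. Removing False Positives

A reconstruction which preserves averages on terms can still put weight on negative inputs. We delete that weight and reconstruct again. The weight on an implicant is never deleted, and the total weight cannot keep falling for long.

**Theorem 16.** For every $\delta>0$ there is a constant $C(\delta)\ge1$ such that the following holds. Let $\Lambda\ge1$, and let $\mathcal T$ be a family of implicants of $f$ of width at most $w$ with $\sum_{T\in\mathcal T}\mu(T)\le\Lambda$. Given $w$ and $\Lambda$, one can cover $\mathcal T$ with loss $\epsilon$ at cost
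$$n\,2^{(1+\delta)w}\,\big(\Lambda\log(2n)/\epsilon\big)^{C(\delta)}.$$

**Proof:** Let $\eta$ be a sufficiently small constant depending on $\delta$, and let $r,q$ be as in Section 5.2. Put
$$b=\Big\lceil\frac{C_2rq}{\eta}\Big\rceil,\qquad M=\Big\lceil\frac8\epsilon\Big\rceil,\qquad\gamma=\frac{\epsilon}{16bM\Lambda},\qquad d=\Big\lceil\frac{(1+\eta)w}{br}+\frac2\eta\ln\frac{4br}{\epsilon}\Big\rceil .$$
Assign each variable independently to one of $br$ uniformly chosen parts, and group the parts into $b$ blocks of $r$ parts each. Call a term balanced if it has at most $d$ variables in every part. By Bernstein's inequality, a fixed term of width at most $w$ is balanced with probability at least $1-\epsilon/4$. So the points of $\bigcup\mathcal T$ that lie in no balanced member of $\mathcal T$ have expected measure at most $\epsilon/4$.

Fix the partition, and use Lemma 15 in each block. Let $T$ be a balanced term. On each line, the average over the intersection with $T$ changes by at most $2\gamma$ in expected absolute value, allowing for the failure probability. Averaging over lines and summing over blocks gives
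$$\mathbf E\,\big|E[G_b-G_0\mid T]\big|\le2b\gamma. \tag{1}$$
This holds for any $G_0$ with values in $[0,1]$, and in particular for the empty term.

Let $u_0=f$. For $i=1,\dots,M$, let $H_i$ be a grid reconstruction of $u_{i-1}$ with fresh random strings, and let $u_i=fH_i$. Choose $I\in[M]$ uniformly and output $h=1[H_I\ge1/2]$.

*False positives.* By (1) for the empty term,
$$\mathbf E\,E[(1-f)H_i]=\mathbf E\,E[H_i-u_i]\le\mathbf E\,E[u_{i-1}-u_i]+2b\gamma .$$
The sum over $i$ telescopes. By Markov's inequality, the expected measure of the false positives is at most $2/M+4b\gamma\le\epsilon/2$.

*False negatives.* On a balanced $T\in\mathcal T$ we have $u_0=1$ and $u_i=H_i$. So (1) gives $\mathbf E\,E[1-H_i\mid T]\le2bi\gamma$, and hence $\mathbf E\,\mu(h=0\mid T)\le4bM\gamma$. The expected measure missed in all the balanced members of $\mathcal T$ is at most $4bM\gamma\Lambda=\epsilon/4$. The total loss is at most $\epsilon$.

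*Cost.* We query $f$ on the $M$ grids, all chosen in advance. Each grid is a product set. So Lemma 4 computes $H_i$, and hence $u_i$, on the whole of grid $i+1$ from the table of $u_{i-1}$ on grid $i$. The hypothesis stores one table and its random strings. The cost is
$$Mb\kappa^bt\le Mb\,n\,\kappa^{(1+\eta)b}.$$
Here $b$ is a constant and $bk=brd\le(1+\eta)w+O_\eta(\log(1/\epsilon))$. The cost is therefore at most
$$n\,2^{(1+\eta)^2(1+C_1\eta)w}\,\big((w+1)\Lambda\log(2n)/\epsilon\big)^{O_\eta(1)}.$$
Since $C_1$ is absolute, this has the stated form when $\eta$ is small enough. □

**Corollary 17.** For every $\delta>0$, decision trees with $s$ leaves can be learned to error $\epsilon$ at cost $n\,s^{1+\delta}(\log(2n)/\epsilon)^{O_\delta(1)}$. More generally, $s$-term DNF formulae in which a uniform input satisfies at most $\Lambda\ge1$ terms on average can be learned at cost $n\,s^{1+\delta}(\Lambda\log(2n)/\epsilon)^{O_\delta(1)}$.

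**Proof:** The terms wider than $w=\lceil\log(2s/\epsilon)\rceil$ have total measure at most $\epsilon/2$. Cover the others with loss $\epsilon/2$ by Theorem 16. The accepting leaves of a decision tree are disjoint terms, so for a tree we can take $\Lambda=1$. □

**Remark 2.** Every function of $\log s$ variables is a decision tree with $s$ leaves. Any learner therefore needs $\Omega(s)$ queries, and the exponent 1 is optimal.

## 6. A Faster Algorithm for Learning DNF

### 6.1. Combining the Two Algorithms

**Theorem 18.** There is an absolute constant $c>0$ such that $s$-term DNF formulae over $\{0,1\}^n$ can be learned to error $\epsilon$ under the uniform distribution, with nonadaptive membership queries, at cost
$$n\,s^{2-c}\,2^{O(K^2)},\qquad\text{where }K=\log(\log(2n)/\epsilon).$$

**Proof:** We may assume that $s\ge2$. Let $C=C(1/2)$ be the constant of Theorem 16, and put $c=1/(4C)$. Let
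$$w_0=\lceil(1-c)\log s\rceil,\qquad w_1=\lceil\log(3s/\epsilon)\rceil .$$

Cover the terms of width at most $w_0$ with loss $\epsilon/3$, using Theorem 11 with $\delta=c$. Since $(2+c)(1-c)\le2-c$, the cost is at most $n\,s^{2-c}\,2^{O(K^2)}$.

The terms whose width lies in $(w_0,w_1]$ have total measure at most $s2^{-w_0}\le s^c$. Cover them with loss $\epsilon/3$, using Theorem 16 with $\delta=1/2$ and $\Lambda=s^c$. The cost is
$$n\,s^{3/2}\,s^{cC}\,2^{O(K)}=n\,s^{7/4}\,2^{O(K)}.$$
This is within the stated bound because $c\le1/4$.

The remaining terms have total measure at most $\epsilon/3$. The disjunction of the two hypotheses therefore has expected error at most $\epsilon$. □

### 6.2. Limitations

The constant $c$ given by the proof is very small, and we have not determined the optimal exponent for general $s$-term DNF. It lies between 1 and $2-c$.

The dependence on $1/\epsilon$ is polynomial in Corollary 17, but only quasipolynomial in Theorems 11 and 18. For general DNF at $\epsilon=1/\mathrm{poly}(s)$, the bound of Feldman (2007) is better than ours.

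Finally, our hypotheses are neither DNF formulae nor majorities of parities. They are programs which store a table, and one evaluation can cost about as much as training.
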